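# Phantom Actuators in Bi-level Physics-Informed Neural Networks for PDE Constrained Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Bi-level physics-informed neural networks replace a PDE constraint by the requirement that a network minimize the PDE loss. We ask how much of the PDE this still enforces when the control acts on a subdomain. For Poisson's equation, unrestricted controls and tanh networks of any depth, only one scalar equation survives: the boundary error has mean zero. We then determine how far the control must be restricted. For one hidden layer of $n$ neurons with bounded weights and control budgets $R_n\to\infty$, the bi-level optimal value converges to the true one if and only if $R_n=n^{o(1)}$. With budget $n^\tau$, the network responds as if the control region were larger. Our upper and lower bounds on the added radius are both asymptotic to $\tau/W$ for small $\tau$ and large input weight bound $W$. The true objective of the resulting optimal controls diverges polynomially in $n$, although the inner problem is solved exactly.

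## 1 Introduction

PDE constrained optimization (PDECO) seeks a control whose state, determined by a partial differential equation, minimizes an objective. Physics-informed neural networks (PINNs) usually handle the constraint through a penalty, whose weight is hard to tune. Hao et al. (2023) removed this weight with a bi-level method, BPN. Its inner loop trains a PINN on the PDE loss alone, and its outer loop updates the control on the objective alone.

Their analysis bounds the error of the computed hypergradient within the bi-level problem. It leaves open whether that problem approximates the PDECO problem. For each fixed control, a well-trained wide PINN is close to the true state. The outer loop, however, chooses the control after the width is fixed, and it may profit from the errors of the inner solver.

We study this question for a source confined to a subdomain, as in the first benchmark of Hao et al. A tanh network is analytic, so fitting a source inside the control region also fixes the network outside it. The outer loop can therefore make the network simulate sources where no control acts. We call these sources *phantom actuators*.

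Our contributions are the following.

- For every depth, we characterize the regular networks that the inner loop can return and the zeros of the exact hypergradient. The differential equation appears in neither characterization.
- For wide networks with one hidden layer, we give a necessary and sufficient condition on the control budget, or the Tikhonov weight, for convergence of the optimal value.
- Beyond this threshold, we give asymptotically matching bounds on the size of the phantom actuator and on the growth exponent of the true objective.

## 2 Related Work

**Neural Methods for PDE Constrained Optimization.** Zhang et al. (2024) bound the gradient error of a related bi-level method, and Kong et al. (2026) give another hypergradient solver and apply it to PDECO. Hintermüller et al. (2026) discretize the optimality system instead. For a fixed equation, Shin et al. (2020) prove convergence of residual minimization. Langer (2026), Zuazua (2026) and Esteve-Yagüe et al. (2026) describe failures caused by sampling, escaping parameters and spurious critical points. We know of no earlier result on the limit of the bi-level PINN problem itself. The failure found here occurs with exact integrals, bounded weights and global inner minimizers.

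**Controllability and Analytic Continuation.** The closest earlier work is that of Lions and Zuazua (1998), who proved exact controllability for Galerkin approximations of the Navier–Stokes equations. The linear independence argument in our Theorem 1(a) is in that spirit. We also treat global minimizers over nonlinear classes and identify the budget at which the effect changes the limit. Wachsmuth and Wachsmuth (2016) obtain a wrong limit by a different mechanism, the discretization of control constraints.

We use the standard duality between unique continuation and the cost of approximate control (see Fernández-Cara and Zuazua, 2000). The spreading of smallness to a larger set has a model in incomplete polynomials (Lorentz, 1977; Saff and Varga, 1978). Our cutoff functions are analogues of fast decreasing polynomials (Ivanov and Totik, 1990). Their formula was suggested by the spectral theory of the finite Hilbert transform (Koppelman and Pincus, 1959).

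## 3 Methodology

### 3.1 Preliminaries

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\Omega)$, with a subscript $\partial$ for $L^2(\partial\Omega)$. Controls are extended by zero. Let $Sf$ solve
$$-\Delta y=f\ \text{ in }\Omega,\qquad y=g\ \text{ on }\partial\Omega .$$
The PDECO problem is to minimize $J(Sf)$ over $f\in L^2(\chi)$, where $J(y)=\|y-y_d\|^2$.

**Assumption 1** (in force throughout).

- $\Omega\subset\mathbb R^d$, $d\ge2$, is a bounded connected open set. Its boundary is smooth, except that for $d=2$ it may have finitely many corners near which $\Omega$ is a quadrant.
- $\chi=B(0,\rho)$ has closure in $\Omega$. We put $\chi_\delta=B(0,\rho+\delta)$ and fix $\ell\in(0,\rho]$ with $\overline{\chi_{2\ell}}\subset\Omega$.
- $g\in C^\infty(\mathbb R^d)$. The target $y_d$ is real analytic near $\overline\Omega$ and differs from the uncontrolled state $S0$.

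For $\delta\ge0$ with $\overline{\chi_\delta}\subset\Omega$, define
$$\mathcal R_\delta=\overline{\{Sf:f\in L^2(\chi_\delta)\}}^{\,L^2},\qquad J_\delta=\min_{\mathcal R_\delta}J .$$
Thus $J_0$ is the true optimal value, and $J_\delta$ is the value for an actuator enlarged by $\delta$. The function $\delta\mapsto J_\delta$ is positive and strictly decreasing (Lemma 2).

The inner loss of BPN is
$$\mathcal E(y,f)=\|\Delta y+f\|^2+\|y-g\|_\partial^2=\|y-Sf\|_E^2,\qquad \|v\|_E^2:=\|\Delta v\|^2+\|v\|_\partial^2 .$$
The Dirichlet solution operator $G=S-S0$ is bounded from $L^2$ to $H^2\cap H_0^1$ (at corners, by odd reflection). Green's formula gives $\|v\|^2=-\langle\Delta v,Gv\rangle-\langle v,\partial_\nu Gv\rangle_\partial$, and hence
$$\|v\|\le C_\Omega\|v\|_E\qquad(v\in H^2(\Omega)).\tag{1}$$

### 3.2 The Constraint Enforced by the Inner Loop

Let $y_w$ be a tanh multilayer perceptron of any depth with an affine output layer. Call $w$ *regular* if the functions $\partial_{w_i}y_w$ are linearly independent. Almost every $w$ is regular (Grohs and Trödler, 2026). Put
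$$\Gamma(w)=\int_{\partial\Omega}(y_w-g).$$
Any network can be made to satisfy $\Gamma(w)=0$ by changing its output bias, which does not affect regularity.

**Theorem 1** (Proof in Appendix A).

*(a) Every critical point of $w\mapsto\mathcal E(y_w,f)$ satisfies $\Gamma(w)=0$. Conversely, every regular $w$ with $\Gamma(w)=0$ is a local minimizer with positive definite Hessian for some polynomial control on $\chi$.*

*(b) At a regular inner critical point with invertible Hessian, the hypergradient with respect to $f\in L^2(\chi)$ vanishes if and only if $\nabla_wJ(y_w)$ is a multiple of $\nabla\Gamma(w)$.*

*(c) Let $\Theta$ be a compact set of weights, let $w\in\Theta$ satisfy $\Gamma(w)=0$, and let $\varepsilon>0$. For some polynomial control on $\chi$, every global inner minimizer $v\in\Theta$ satisfies $\|y_v-y_w\|_E\le\varepsilon$.*

The regular stationary points of BPN are therefore those of fitting $y_w$ to the target under the single constraint $\Gamma(w)=0$. The location of the actuator is also lost for nonlinear equations.

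**Proposition 1** (Proof in Appendix A). *Let $\Theta$ be compact, and let the inner loss be $\|N_w-f\|^2+\mathcal E_1(w)$. Assume that the vector-valued residual $N_w(x)$ is real analytic in $(w,x)$ on the whole space, and that $\mathcal E_1$ and the objective $J(w)$ are continuous. Then*
$$\inf_{f\in L^2(\omega)}\ \max\{J(w):w\text{ is a global inner minimizer in }\Theta\}$$
*is the same for all nonempty open sets $\omega\subset\Omega$.*

## 4 Theoretical Analysis and Discussion

**The threshold for consistency.** The controls in Theorem 1 may be large, so we now restrict them and let the width grow. Fix $W>0$ and set
$$\mathcal N_n=\Big\{c_0+\sum_{i=1}^nc_i\tanh(a_i\cdot x+b_i):\ |a_i|\le W,\ |c_i|\le1,\ b_i,c_0\in\mathbb R\Big\}.$$
All parameters are trained. Let $y_n(f)$ be any global minimizer of $\mathcal E(\cdot,f)$ over $\mathcal N_n$. One exists because the loss is coercive in $c_0$, and neurons with $b_i\to\pm\infty$ converge to constants.

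For a budget $R_n\to\infty$, let $V_n$ denote either of the values
$$\inf_{f\in L^2(\chi),\ \|f\|\le R_n}J(y_n(f)),\qquad \inf_{f\in L^2(\chi)}\big[J(y_n(f))+R_n^{-2}\|f\|^2\big].$$
Define two radii, the second for $0\le\tau<1$:
$$\delta_-(\tau)=\frac1W\log\frac{1+\tau}{1+\tau/\cosh W\ell},\qquad \delta_+(\tau)=\frac{\tau}{W(1-\tau)} .$$
Note that $0<\delta_-(\tau)<\ell$ for every $\tau>0$.

**Theorem 2** (Proof in Appendix B.5). *We have $V_n\to J_0$ if and only if $\log R_n/\log n\to0$. For $R_n=n^\tau$ with $\tau>0$, the following hold.*

*(a) $\limsup V_n\le J_{\delta_-(\tau)}<J_0$.*

*(b) If $\tau<1$ and $\overline{\chi_{\delta_+(\tau)}}\subset\Omega$, then $\liminf V_n\ge J_{\delta_+(\tau)}$.*

*(c) There is a finite $\tau_0=\tau_0(\Omega,\rho,W)$ such that $V_n\to0$ whenever $\tau\ge\tau_0$.*

*(d) All controls $f_n$ that attain $V_n$ up to $o(1)$ have true objective*
$$n^{2\tau_*-o(1)}\le J(Sf_n)\le Cn^{2\tau},\qquad \tau_*=\frac{W\delta_-(\tau)}{1+W\delta_-(\tau)}>0 .$$

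As $\tau\to0$ and $W\to\infty$, both radii are $(1+o(1))\tau/W$, and $\tau_*/\tau\to1$. In this regime the actuator appears enlarged by
$$\frac{\log R_n}{W\log n},$$
and the constant is sharp. The theorem follows from two statements about the states, which do not involve the objective.

**Proposition 2** (Proof in Appendix B.2). *Let $\tau>0$ and $F\in L^2(\chi_{\delta_-(\tau)})$, or let $\tau\ge\tau_0$ and $F\in L^2(\Omega)$. There are polynomial controls $f_n$ on $\chi$, of degree $O(\log n)$ and norm $o(n^\tau)$, such that $\|y_n(f_n)-SF\|_E\to0$.*

**Proposition 3** (Proof in Appendix B.4). *Let $0\le\tau<1$ and $\overline{\chi_{\delta_+(\tau)}}\subset\Omega$. Suppose that, along a subsequence, $f_n\in L^2(\chi)$, $\|Sf_n\|\le n^{\tau+o(1)}$ and $y_n(f_n)\rightharpoonup y$ in $L^2(\Omega)$. Then $y\in\mathcal R_{\delta_+(\tau)}$.*

Proposition 2 needs only $O(\log^dn)$ control parameters. Giving the state far more parameters than the control therefore does not prevent the failure.

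**Connections to finite element and penalty methods.** A finite element equation whose test function is supported outside $\chi$ does not contain $f$, however large $f$ is. A tanh network has no such test functions. The proof of Proposition 3 constructs approximate ones, and Proposition 2 shows that they cannot be much better localized.

Penalty methods are protected by (1), since they keep the loss small, whereas BPN only requires it to be minimal. This suggests a repair. For $\gamma\ge C_\Omega$, the outer objective $\sqrt J+\gamma\sqrt{\mathcal E}$ dominates $\sqrt{J(Sf)}$, and converges to it for each fixed $f$. Its near-minimizers are therefore asymptotically optimal for the true problem, with no budget.

## 5 Application to the BPN Benchmarks

We take the activation to be tanh, the customary choice for PINNs.

**(1) Poisson's 2d CG.** The domain is $(-4,4)^2$ minus four discs of radius $0.8$ centered at $(\pm2.4,\pm2.4)$. Here $\rho=1.6$, $y_d=1$, and $g$ equals $1$ on the square and $0$ on the circles. Assumption 1 holds with $\ell=0.49$. The benchmark has no control cost or bound, so over $L^2(\chi)$ its bi-level value tends to $0$, although $J_0>0$. For $W=10$ and $R_n=n^{0.1}$, both radii lie between $0.0093$ and $0.0112$. The true objective of optimal controls then eventually lies between $n^{0.17}$ and $Cn^{0.2}$.

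**(2) Navier–Stokes force control.** The force acts in a disc of radius $0.2$. By Proposition 1, on any compact weight set the bi-level value defined there equals that for a force acting throughout the channel.

Hao et al. report good controls after finitely many outer steps with a fixed control parametrization. Our results are compatible with those experiments, but show that their success does not follow from the bi-level formulation alone.

## 6 Conclusions

Minimizing a PINN loss is a much weaker constraint than solving the PDE when an outer loop chooses the source. Without a control budget, one scalar condition remains. With a growing budget, the value converges exactly when the budget is subpolynomial in the width. The threshold is proved for one hidden layer, bounded weights and exact integrals. Its analogue for deep networks, and the exact radius at fixed $\tau$ and $W$, remain open.

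## References

- C. Esteve-Yagüe, R. Tsai, S. Osher. When does least-squares residual minimization solve a differential equation? arXiv:2609.35716, 2026.
- E. Fernández-Cara, E. Zuazua. The cost of approximate controllability for heat equations: the linear case. *Adv. Differential Equations* 5, 2000.
- P. Grohs, M. Trödler. Full rank and stable sampling of tanh networks. arXiv:2611.25867, 2026.
- Z. Hao, C. Ying, H. Su, J. Zhu, J. Song, Z. Cheng. Bi-level physics-informed neural networks for PDE constrained optimization using Broyden's hypergradients. *ICLR*, 2023.
- M. Hintermüller, D. Korolev, M. Zeinhofer. Function-space Newton methods for neural-network-parametrized PDE-constrained optimization. arXiv:2612.36709, 2026.
- K. Ivanov, V. Totik. Fast decreasing polynomials. *Constr. Approx.* 6, 1990.
- D. Kong, Z. Chen, S. Zhang, S. Mou. Natural hypergradient descent. arXiv:2602.10905, 2026.
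- W. Koppelman, J. Pincus. Spectral representations for finite Hilbert transformations. *Math. Z.* 71, 1959.
- A. Langer. The ill-posed foundations of physics-informed neural networks and their finite-difference variants. arXiv:2601.07017, 2026.
- J.-L. Lions, E. Zuazua. Exact boundary controllability of Galerkin's approximations of Navier–Stokes equations. *Ann. Scuola Norm. Sup. Pisa* 26, 1998.
- G. Lorentz. Approximation by incomplete polynomials. In *Padé and Rational Approximation*, 1977.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM* 3, 1957.
- E. Saff, R. Varga. Uniform approximation by incomplete polynomials. *Internat. J. Math. Math. Sci.* 1, 1978.
- Y. Shin, Z. Zhang, G. Karniadakis. Error estimates of residual minimization using neural networks for linear PDEs. arXiv:2010.08019, 2020.
- D. Wachsmuth, G. Wachsmuth. How not to discretize the control. arXiv:1603.07099, 2016.
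- D. Wilhelmsen. A Markov inequality in several dimensions. *J. Approx. Theory* 11, 1974.
- R. Z. Zhang, C. Miles, X. Xie, J. Lowengrub. BiLO: Bilevel local operator learning for PDE inverse problems. arXiv:2404.17789, 2024.
- E. Zuazua. The coercivity gap in neural PDE solvers. arXiv:2606.04018, 2026.

## Appendix A: Proofs for a Fixed Architecture

**Proof of Theorem 1.** Fix $w$ and put $\Lambda(Y)=\langle\Delta y_w,\Delta Y\rangle+\langle y_w-g,Y\rangle_\partial$. Then $\Lambda(1)=\Gamma(w)$, and
$$\mathcal E(y_v,f)-\mathcal E(y_w,f)=\|y_v-y_w\|_E^2+2\Lambda(y_v-y_w)+2\langle f,\Delta(y_v-y_w)\rangle.\tag{2}$$

For regular $w$, let $Z$ be the span of the first and second $w$-derivatives of $y_w$. We claim that
$$Y\in Z,\quad \Delta Y=0\text{ on }\chi\quad\Longrightarrow\quad Y\text{ is constant}.\tag{3}$$
Such a $Y$ is analytic, hence harmonic on $\mathbb R^d$. It is $O(1+|x|^2)$, hence a polynomial by Liouville's theorem. No first-layer weight vector $a_j$ vanishes, since otherwise $\partial_{b_j}y_w$ would be a combination of derivatives in the next layer's biases. Every unbounded factor $x^\alpha$ in $Y$ is accompanied by some $\tanh^{(k)}(a_j\cdot x+b_j)$ with $k\ge1$. So $Y$ is bounded on every ray orthogonal to none of the $a_j$, which proves (3).

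(a) The derivative of the loss in the output bias is $2\Gamma(w)$. Conversely, let $w$ be regular with $\Gamma(w)=0$. By (3), $\Lambda|_Z$ factors through $Y\mapsto\Delta Y|_\chi$. Since $Z$ is finite dimensional and polynomials are dense in $L^2(\chi)$, some polynomial $f$ satisfies $\langle f,\Delta Y\rangle=-\Lambda(Y)$ on $Z$. Then (2) equals $\|y_v-y_w\|_E^2+O(|v-w|^3)$. The gradient vanishes, and the Hessian is twice the $E$-Gram matrix of the $\partial_{w_i}y_w$. It is positive definite by regularity, analyticity and (1).

(b) Let $H$ be the inner Hessian and $z=H^{-1}\nabla_wJ$. Implicit differentiation gives the hypergradient $-2\Delta(z\cdot\nabla_wy_w)|_\chi$. By (3) and regularity, it vanishes exactly when $z$ is a multiple of the output bias direction $e_0$. Since $He_0=2\nabla\Gamma(w)$, the assertion follows.

(c) Suppose a signed measure $\mu$ on $\Theta$ annihilates $v\mapsto\langle f,\Delta y_v\rangle$ for every polynomial control $f$. The function $Y=\int y_v\,d\mu(v)$ is bounded and analytic on $\mathbb R^d$, and harmonic on $\chi$. It is therefore constant, so $\int\Lambda(y_v)\,d\mu=\Lambda(Y)=0$. By Hahn–Banach in $C(\Theta)$, some polynomial $f$ satisfies
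$$\sup_{v\in\Theta}|\Lambda(y_v)+\langle f,\Delta y_v\rangle|\le\varepsilon^2/4 .$$
At a global minimizer $v$, the left side of (2) is nonpositive. Hence $\|y_v-y_w\|_E^2\le\varepsilon^2$. ∎

**Proof of Proposition 1.** If $\int N_v\,d\mu(v)$ vanishes on $\omega$, it vanishes everywhere. Given $F\in L^2(\Omega)$, Hahn–Banach thus gives $f_j\in L^2(\omega)$ with $\langle f_j-F,N_v\rangle\to0$ uniformly on $\Theta$. Up to additive constants, the losses for $f_j$ converge uniformly to the loss for $F$. Cluster points of their minimizers are therefore minimizers for $F$. So the value for $\omega$ is at most that for $\Omega$, and the reverse inequality is immediate. ∎

## Appendix B: Proofs for Wide Networks

### B.1 Auxiliary Results

We write $O(x^{-\infty})$ for a quantity that is $O(x^{-K})$ for every $K$. Let $\mathcal B$ be the space of functions
$$Y(x)=c+\int_{|a|\le W,\ b\in\mathbb R}\tanh(a\cdot x+b)\,d\mu(a,b),$$
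with $\mu$ a finite signed measure. Let $[Y]$ be the usual variation seminorm, the infimum of the total variation of such $\mu$. Members of $\mathcal N_n$ have $[Y]\le n$.

Put $r=\pi/(2W)$. Each $Y\in\mathcal B$ is holomorphic in the tube $|\operatorname{Im}z|<r$. For $r'<r$ and $|\alpha|\ge1$,
$$|\partial^\alpha Y(z)|\le C_{\alpha,r'}[Y]\qquad(|\operatorname{Im}z|\le r').\tag{4}$$
Let $\Pi_k$ truncate the Chebyshev expansion on a cube containing $\overline\Omega$ at degree $k$ in each variable. By (4), the nonconstant coefficients decay geometrically, so
$$\|Y-\Pi_kY\|_{C^6(\overline\Omega)}\le Ce^{-ck}[Y].\tag{5}$$

The increasing union of the $\mathcal N_n$ is dense in $H^2(\Omega)$. Indeed, difference quotients in $a$ at $a=0$ approximate every monomial, and large coefficients are obtained by repeating neurons.

**Lemma 1.** *Let $Y\in\mathcal B$ and let $n$ be large.*

*(a) If $[Y]\le n$, $v\in\{Y,\Delta Y\}$ and $U\in\{\Omega,\chi\}$, then $\|v\|_{C^4(\overline U)}\le(\log n)^C\|v\|_{L^2(U)}+O(n^{-\infty})$.*

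*(b) If $[Y]\le n-(\log n)^{2d+1}$, then $Y$ is within $O(n^{-\infty})$ of $\mathcal N_n$ in $C^4(\overline\Omega)$.*

*Proof.* Take $k=\lceil\log^2n\rceil$ in (5).

(a) On a convex body, polynomials of degree $m$ satisfy $\|\nabla P\|_\infty\le Cm^2\|P\|_\infty$ (Wilhelmsen, 1974). Integrating near a maximum point gives $\|P\|_\infty\le Cm^d\|P\|_{L^2}$. The set $\overline U$ is a union of congruent closed cones. Apply these bounds on each cone to $\Pi_kY$ or $\Delta\Pi_kY$.

(b) Since tanh is odd, we may take $\mu\ge0$ with mass at most $[Y]+1$. The integrals of $M$ functions against a finite positive measure are matched by a positive measure with at most $M$ atoms (Richter, 1957). So $(k+1)^d+1$ atoms reproduce both the mass and $\Pi_kY$. Splitting their coefficients into pieces of size at most one uses at most $n$ neurons, and (5) bounds the error. ∎

Let $T_\delta$ consist of the $\psi\in C^\infty(\overline\Omega)$ that vanish on $\partial\Omega$, near the corners, and near $\overline{\chi_\delta}$.

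**Lemma 2.** *A function $y\in L^2(\Omega)$ belongs to $\mathcal R_\delta$ if and only if*
$$\langle y,\Delta\psi\rangle=\langle g,\partial_\nu\psi\rangle_\partial\qquad(\psi\in T_\delta).\tag{6}$$
*Moreover, $J_\delta$ is positive and strictly decreasing.*

*Proof.* Necessity is Green's formula. For sufficiency, we first note that $T_\delta$ is $H^2$-dense in $\{\psi\in H^2\cap H_0^1:\psi=0\text{ on }\chi_\delta\}$. To see this, use a partition of unity. Near $\partial\chi_\delta$, dilate outward and mollify. Near the smooth boundary, flatten, reflect oddly and mollify. At a corner, reflect oddly in both variables and mollify. The result vanishes to second order there, so cutting it off within distance $\varepsilon$ costs $O(\varepsilon)$ in $H^2$.

Now assume (6). If $h\perp GL^2(\chi_\delta)$, then $Gh=0$ on $\chi_\delta$. Taking $\psi=Gh$ gives $\langle y-S0,h\rangle=0$. Thus $y\in\mathcal R_\delta$.

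Members of $\mathcal R_\delta$ are harmonic outside $\overline{\chi_\delta}$. If $y_d\in\mathcal R_\delta$, analyticity makes $y_d$ harmonic in $\Omega$, and (6) gives $y_d=g$ on $\partial\Omega$. This contradicts $y_d\ne S0$, so $J_\delta>0$.

Suppose $J_{\delta'}=J_\delta$ with $\delta'>\delta$. The projection $y^*$ of $y_d$ on $\mathcal R_\delta$ is then also its projection on $\mathcal R_{\delta'}$. Hence $h=y^*-y_d$ satisfies $Gh=0$, and so $h=0$, on $\chi_{\delta'}$. But $h$ is analytic on the connected set $\Omega\setminus\overline{\chi_\delta}$. Thus $h=0$ everywhere, contradicting $J_\delta>0$. ∎

### B.2 Proof of Proposition 2

**Lemma 3.** *Let $\tau>0$, $[Y_n]\le n$, $\|\Delta Y_n\|\le1$ and $\|\Delta Y_n\|_{L^2(\chi)}\le n^{-\tau}$. Then $\Delta Y_n\to0$ pointwise on $\chi_{\delta_-(\tau)}$. There is $\tau_0(\Omega,\rho,W)$ such that, for $\tau\ge\tau_0$, this holds on $\Omega$.*

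*Proof.* By Lemma 1(a), $|\Delta Y_n|\le n^{o(1)}$ on $\Omega$ and $|\Delta Y_n|\le n^{-\tau+o(1)}$ on $\overline\chi$. Fix a point $(\rho+t_0)e$ with $|e|=1$ and $0<t_0<\delta_-(\tau)$. Choose $W'>W$ so close to $W$ that
$$t_0<t_1:=\frac{\log D}{W'},\qquad D:=\frac{1+\tau}{1+\tau/\cosh W'\ell}.$$
Put $\eta=(1+\tau)/(\cosh W'\ell-1)$ and $A=1+\eta$, so that $D=1+\tau/A$. On the strip $|\operatorname{Im}z|\le\pi/(2W')$, define
$$h_n(z)=(\Delta Y_n)((\rho+z)e)\;n^{-\eta[\cosh(W'(z-t_0))-1]}.$$
The hyperbolic cosine has nonnegative real part on this strip, so (4) gives $|h_n|\le Cn^A$. For real $t$ with $|t-t_0|\ge\ell$, it gives $|h_n(t)|\le Cn^{-\tau}$. For $|t-t_0|<\ell$, the point $(\rho+t)e$ lies in $\Omega$, and lies in $\overline\chi$ if $t\le0$.

Up to a uniform $o(1)$, the subharmonic function $\log|h_n|/\log n$ is therefore at most $A$ on the strip, at most $0$ on $\mathbb R$, and at most $-\tau$ on $(-\infty,0]$.

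Remove the slits $(-\infty,0]$ and $[t_1,\infty)$ from the open strip. The function
$$s(z)=\left(\frac{e^{2W'z}-1}{D^2-e^{2W'z}}\right)^{1/2}$$
maps the remainder conformally onto the right half-plane. The left slit, the edges of the strip and the right slit correspond to the parts $|s|<1/D$, $1/D<|s|<1$ and $|s|>1$ of the imaginary axis. With $s_0=s(t_0)>0$, Poisson's inequality gives
$$\frac{\log|h_n(t_0)|}{\log n}\le\frac{2A}{\pi}\left[\arctan\frac1{s_0}-D\arctan\frac1{Ds_0}\right]+o(1).$$
The bracket is negative, because $D>1$ and arctan is strictly concave on $[0,\infty)$. This proves the first claim.

For the second, let $\omega(t)$ be the harmonic measure of the slit $[-\rho,\rho]$ in the strip $|\operatorname{Im}z|<r/2$. Let $\omega_0>0$ be its minimum over real $|t|\le\sup_\Omega|x|$. The two-constants theorem, applied to $z\mapsto(\Delta Y_n)(ze)$, gives $|\Delta Y_n|\le n^{1-(1+\tau)\omega_0+o(1)}$ on $\Omega$. Take $\tau_0=1/\omega_0$. ∎

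**Proof of Proposition 2.** A bounded sequence in $L^2$ that converges pointwise converges weakly to the same limit. Lemma 3 therefore implies
$$\varepsilon_n:=\sup\Big\{\langle F,\Delta Y\rangle:\ Y\in\mathcal B,\ n^\tau\|\Delta Y\|_{L^2(\chi)}+\|\Delta Y\|+[Y]/n\le1\Big\}\to0 .$$
By Hahn–Banach, a functional dominated by a sum of two seminorms splits into functionals dominated by each. With the Riesz theorem, this gives $f_n\in L^2(\chi)$ such that $\|f_n\|\le\varepsilon_nn^\tau$ and
$$|\langle F-f_n,\Delta Y\rangle|\le\varepsilon_n\big(\|\Delta Y\|+[Y]/n\big)\qquad(Y\in\mathcal B).\tag{7}$$
Replace $f_n$ by its $L^2(\chi)$-projection on polynomials of degree $k$ in each variable. By (5), the left side changes by at most $C\varepsilon_nn^\tau e^{-ck}[Y]$. For a suitable $k=O(\log n)$, (7) still holds with $2\varepsilon_n$.

As a function of $y$,
$$\mathcal E(y,f_n)=\|y-SF\|_E^2+2\langle f_n-F,\Delta y\rangle+\text{const}.$$
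Choose $\tilde y_n\in\mathcal N_n$ converging to $SF$ in $H^2$, and put $e_n=\|y_n(f_n)-SF\|_E$. Compare the losses of $y_n(f_n)$ and $\tilde y_n$, and apply (7) to their difference, whose seminorm is at most $2n$. This gives
$$e_n^2\le o(1)+4\varepsilon_n\big(e_n+2+o(1)\big).$$
Hence $e_n\to0$. ∎

### B.3 Test Networks

**Lemma 4.** *Let $0<\beta<\pi\gamma/2$. There are $c,C>0$ and real functions $m_N$, $N\ge1$, with Fourier support in $[-N,N]$, such that $|m_N|\le C\sqrt N$ on $\mathbb R$ and*
$$|m_N^{(j)}(t)|\le Ce^{-\beta N}\quad(t\le0,\ 0\le j\le2),\qquad |m_N(t)-1|\le Ce^{-cN}\quad(t\ge\gamma).$$

*Proof.* Choose $t_0\in(0,\gamma)$, $v_0\in(0,\pi/2)$ and $\varepsilon>0$ with $t_0v_0-\varepsilon v_0^2>\beta$. Define
$$m_N(t)=\frac12+\frac1{2\pi}\int_{\mathbb R}\sin\big(N(t\tanh s-t_0s)\big)e^{-\varepsilon Ns^2}\,\frac{ds}s .$$
Its derivative is a superposition of the frequencies $N\tanh s$, which gives the Fourier support. The inequality $|\sin x|\le|x|$ gives $|m_N|\le C\sqrt N$ on $[0,\gamma]$.

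Put $\varphi(s)=i(t\tanh s-t_0s)-\varepsilon s^2$. By the residue theorem, $\frac1{2\pi i}\int_{\mathbb R+iv}e^{N\varphi(s)}\frac{ds}s$ equals $m_N(t)$ for $-\pi/2<v<0$, and equals $m_N(t)-1$ for $0<v<\pi/2$. Also,
$$\operatorname{Re}\varphi(u+iv)=-\frac{t\sin2v}{\cosh2u+\cos2v}+t_0v+\varepsilon v^2-\varepsilon u^2 .$$

For $t\le0$, take $v=-v_0$. Then $\operatorname{Re}\varphi\le-t_0v_0+\varepsilon v_0^2-\varepsilon u^2$. Each $t$-derivative adds a factor $O(N)$, so the first estimate follows.

For $t\ge\gamma$, choose $u_0>0$ with $\gamma/\cosh^2u_0>t_0$, and then take $v>0$ small. For $|u|\le u_0$, the first term outweighs $t_0v+\varepsilon v^2$. For $|u|\ge u_0$, half of the last term does. Thus $\operatorname{Re}\varphi\le-c-\varepsilon u^2/2$, which proves the second estimate. ∎

**Lemma 5.** *Let $0\le\tau<1$ and $\delta>\delta_+(\tau)$. Let $p\in C_c^\infty(\mathbb R^d)$ be harmonic on $\chi_\delta$. There are $\sigma\in(\tau,1)$, $\kappa\in(0,\delta)$ and $P_n\in\mathcal B$ with*
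$$[P_n]=o(n^{1-\sigma}),\qquad\|\Delta P_n\|_{C^2(\chi_\kappa)}=O(n^{-\sigma}),\qquad\|P_n-p\|_{C^2(\overline\Omega)}=O((\log n)^{-\infty}).$$

*Proof.* Choose $\sigma$ and $\kappa$ so that $\gamma:=\delta-2\kappa>\delta_+(\sigma)$. This says $\pi\gamma/2>r\sigma/(1-\sigma)$. We can thus choose $\beta<\pi\gamma/2$ and $\theta>0$ with
$$r\theta<1-\sigma,\qquad\beta\theta>\sigma .$$
Set $N=\theta\log n$.

*Step 1: a band-limited approximation.* By a partition of unity, write $\Delta p$ as a finite sum of functions $q_j\in C_c^\infty$, each supported in a half-space $\{e_j\cdot x>\rho+\delta-\kappa\}$ with $|e_j|=1$. Put $M_j(x)=m_N(e_j\cdot x-\rho-\kappa)$.

Let $L$ be the Fourier multiplier with symbol $\phi(\xi/\sqrt N)$, where $\phi$ is smooth, real, even, supported in the unit ball and equal to one near $0$. For $q\in C_c^\infty$, we have $Lq-q=O(N^{-\infty})$ in every Schwartz seminorm. The Schwartz function $h=\sum_j(M_j-1)Lq_j$ has Fourier support in $|\xi|\le N+\sqrt N$. By Lemma 4,
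$$\|h\|_{L^1}\le\sum_j\Big(\|(M_j-1)q_j\|_{L^1}+C\sqrt N\,\|Lq_j-q_j\|_{L^1}\Big)=O(N^{-\infty}).$$
Hence $\|\hat h\|_{L^1}=O(N^{-\infty})$. Define a right inverse of $\Delta$ by
$$Kh(x)=-(2\pi)^{-d}\int\hat h(\xi)\,\frac{e^{i\xi\cdot x}-1-i\xi\cdot x}{|\xi|^2}\,d\xi,$$
and let $Q=Lp+Kh$. Then $Q-p=O(N^{-\infty})$ in $C^2(\overline\Omega)$. Moreover, $\Delta Q=\sum_jM_jLq_j$ is $O(e^{-\beta N})=O(n^{-\sigma})$ in $C^2(\chi_\kappa)$.

*Step 2: representation by neurons.* The function $Q$ equals $K(L\Delta p+h)$ plus an affine function with bounded coefficients. Up to a constant, it is therefore a superposition of bounded total weight of ridge functions $\Psi(e\cdot x)$, $|e|=1$, where
$$\Psi(t)=t\qquad\text{or}\qquad\Psi(t)=\frac{e^{i\lambda t}-1-i\lambda t}{\lambda^2},\quad0<\lambda\le N+\sqrt N .$$
The kernel $k(t)=\frac W2\operatorname{sech}^2(Wt)$ has Fourier transform $r\lambda/\sinh(r\lambda)$. Hence $\Psi'=k*\mu$, where $\mu=1$ in the first case, and in the second
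$$\mu(b)=\frac i\lambda\Big(\frac{\sinh r\lambda}{r\lambda}e^{i\lambda b}-1\Big),\qquad|\mu(b)|\le Ce^{r\lambda}(1+|b|).$$
Integration gives
$$\Psi(t)=\frac12\int_{\mathbb R}\big[\tanh(W(t-b))+\tanh(Wb)\big]\mu(b)\,db .$$
For bounded $t$, the bracket and its $t$-derivatives are $O(e^{-2W|b|})$. Restricting the integral to $|b|\le\log^2n$ therefore costs $O(n^{-\infty})$ in $C^4$ on bounded sets. Superposing and taking real parts gives $P_n$, with
$$[P_n]\le Ce^{r(N+\sqrt N)}\log^4n=n^{r\theta+o(1)}=o(n^{1-\sigma}).\qquad∎$$

### B.4 Proof of Proposition 3

Write $y_n=y_n(f_n)$. This sequence is bounded in $L^2$, so Lemma 1(a) gives
$$\|y_n\|_{C^4(\overline\Omega)}\le(\log n)^C.\tag{8}$$
Fix $\psi\in T_{\delta_+(\tau)}$. It vanishes on a ball $\chi_\delta\Subset\Omega$ with $\delta>\delta_+(\tau)$. Solve
$$\Delta p=\psi\ \text{ in }\Omega,\qquad p=\partial_\nu\psi\ \text{ on }\partial\Omega .$$
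The solution is smooth up to the boundary, including at corners, where the data vanish and odd reflection applies. Extend it to an element of $C_c^\infty(\mathbb R^d)$. By Green's formula,
$$B_n:=\langle\Delta y_n,\Delta p\rangle+\langle y_n-g,p\rangle_\partial=\langle y_n,\Delta\psi\rangle-\langle g,\partial_\nu\psi\rangle_\partial .$$
By Lemma 2, it suffices to show that $B_n\to0$.

Take $\sigma,\kappa,P_n$ from Lemma 5 and fix $t\in\mathbb R$. The function $(1-n^{-\sigma})y_n+tP_n$ has seminorm at most $n-n^{1-\sigma}+o(n^{1-\sigma})$. By Lemma 1(b), it is within $O(n^{-\infty})$ in $C^4(\overline\Omega)$ of some $z_n\in\mathcal N_n$. Together with (8), this yields
$$\|\Delta(z_n-y_n)\|_{C^2(\chi_\kappa)}\le n^{-\sigma+o(1)},\qquad\|z_n-y_n-tp\|_{C^2(\overline\Omega)}=O((\log n)^{-\infty}).\tag{9}$$

Choose $\zeta\in C_c^\infty(\chi_\kappa)$ equal to one on $\chi$. Since $f_n=-\zeta\,\Delta Sf_n$,
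$$|\langle f_n,\Delta(z_n-y_n)\rangle|=\big|\big\langle Sf_n,\Delta\big(\zeta\,\Delta(z_n-y_n)\big)\big\rangle\big|\le n^{\tau-\sigma+o(1)}\to0 .$$
Now $\mathcal E(y,f)=\mathcal E(y,0)+2\langle f,\Delta y\rangle+\|f\|^2$. Minimality of $y_n$, with (8) and (9), gives
$$0\le\mathcal E(z_n,f_n)-\mathcal E(y_n,f_n)=2tB_n+t^2\|p\|_E^2+o(1).$$
Using both signs of $t$, we obtain $\limsup|B_n|\le|t|\,\|p\|_E^2/2$ for every $t\ne0$. Thus $B_n\to0$. ∎

### B.5 Proof of Theorem 2

For fixed $f$, density and (1) give $y_n(f)\to Sf$ in $L^2$. Hence $\limsup V_n\le J_0$ for both definitions of $V_n$. Controls $f_n$ attaining $V_n$ up to $o(1)$ therefore have $y_n(f_n)$ bounded in $L^2$, and satisfy $\|Sf_n\|\le C(1+\|f_n\|)\le CR_n$.

**(a) and (c).** The controls of Proposition 2 have norm $o(n^\tau)$, so $\limsup V_n\le J(SF)$ for both definitions. Taking the infimum over $F$ proves (a), with strictness from Lemma 2. It also proves (c), since $\{SF:F\in L^2(\Omega)\}$ contains the dense set $S0+C_c^\infty(\Omega)$.

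**(b).** By Proposition 3, every weak cluster point of $y_n(f_n)$ lies in $\mathcal R_{\delta_+(\tau)}$. Weak lower semicontinuity of $J$ gives the bound.

**(d).** The upper bound follows from $\|Sf_n\|\le Cn^\tau$. For the lower bound, note that $\delta_+(\tau_*)=\delta_-(\tau)$. Suppose $\|Sf_n\|\le n^{\tau'}$ along a subsequence, with $0\le\tau'<\tau_*$. Along it, Proposition 3 and Lemma 2 give
$$\liminf J(y_n(f_n))\ge J_{\delta_+(\tau')}>J_{\delta_-(\tau)},$$
which contradicts (a). Hence $\|Sf_n\|\ge n^{\tau_*-o(1)}$.

**The equivalence.** If $R_n=n^{o(1)}$, Proposition 3 with $\tau=0$ gives $\liminf V_n\ge J_0$, so $V_n\to J_0$. Otherwise $R_n\ge n^\tau$ along a subsequence for some $\tau>0$. Both values are nonincreasing in the budget, so (a) gives $\liminf V_n\le J_{\delta_-(\tau)}<J_0$. ∎
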